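# A NOTE ON DISCOUNTED TWO-ARMED BANDITS WITH CHANGING HYPOTHESES

Claude

*Autonomous unpublished manuscript*

Bayes sequential designs are studied for a discounted two-armed bandit governed by one of two simple hypotheses. The true hypothesis may change after each play, in a way that depends on the arm played and on its outcome. Both arms may be informative, and the outcome spaces and expected payoffs are arbitrary. If updating on each outcome preserves the order of prior probabilities, then for every discount factor either one arm is always optimal or there is exactly one break-even probability. Positive correlation of successive hypotheses is neither required by this theorem nor sufficient for its conclusion.

*AMS subject classifications.* 62L05, 90C40, 62F15.

*Key words and phrases.* Two-armed bandit, partially observed Markov decision process, threshold design, ladder variables.

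## 1. Introduction

Each day a gambler plays one of two arms, $X$ or $Y$, and the payoff on day $n$ is weighted by $\beta^{n-1}$, where $0<\beta<1$. The behavior of both arms depends on which of two simple hypotheses, $H_0$ or $H_1$, is true. Let $s$ be the current probability of $H_0$, and let $D(s^*)$ be the design which plays $X$ when $s\ge s^*$ and $Y$ otherwise. The question is whether some design of this form is optimal.

When the true hypothesis is fixed, the answer is known. Feldman (1962) solves the symmetric problem, and Kelley (1974) treats Bernoulli arms with a two-point prior and a finite horizon. Kakigi (1983, Theorem 2) proves that some $D(s^*)$ is optimal for discounted Bernoulli arms when $X$ is better under $H_0$ and $Y$ under $H_1$. Keener (1985) obtains this form for two general experiments, with or without discounting, and expresses $s^*$ through ladder variables. In these models the information from two plays does not depend on their order, and Kakigi's proof rests on that fact.

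Order does matter if the hypothesis can change. The problem is then a partially observed Markov decision process, for which the standard threshold theorems assume monotonicity and supermodularity conditions; see Albright (1979) and Krishnamurthy (2015, Section 5.3). Donchev (1999) solves a symmetric Poisson case. When one arm gives no information, Meshram, Manjunath and Gopalan (2018) and Liu, Weber and Zhang (2021) obtain thresholds under bounds on the discount factor or on the correlation of successive hypotheses. The closest result with two informative arms concerns the conjecture of Ross (1983) on search for a target moving between two sites, proved in part by MacPhee and Jordan (1995) and completed by Li (2026). There the motion does not depend on the arm, and only one outcome of each arm allows play to continue, so that a design is a fixed sequence of arms.

Here the outcome and the next hypothesis have a general joint law. If arm $a$ is played while $H_i$ is true, let $m^a_{ij}(o)$ be the density of the event that the outcome is $o$ and $H_j$ is true on the next day. The only structural assumption is that, for both arms and all outcomes,

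$$m^a_{00}(o)\,m^a_{11}(o)\ \ge\ m^a_{01}(o)\,m^a_{10}(o). \tag{C}$$

In words, for each outcome, tomorrow's probability of $H_0$ is a non-decreasing function of today's. No relation between the two arms is assumed.

Condition (C) holds in the models of Kakigi and Keener, where $m_{01}=m_{10}=0$. It holds when each observation is followed by a transition matrix with nonnegative determinant, which may depend on both the arm and the outcome. It is preserved when several plays are grouped into one. It also admits hypotheses which nearly always alternate, as with the two outcome matrices

$$\begin{pmatrix}\epsilon&1-2\epsilon\\0&\epsilon\end{pmatrix},\qquad \begin{pmatrix}\epsilon&0\\1-2\epsilon&\epsilon\end{pmatrix}.$$

Section 3 proves the threshold theorem under (C) for every $\beta$, shows that the break-even value is unique, and determines it. Section 4 treats symmetric arms, termination and undiscounted criteria. It also shows that the theorem fails if (C) is replaced by positive correlation, or if there are three arms. Finite horizons are not considered.

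## 2. Preliminaries

Write $\bar t=1-t$ and $S=[0,1]$. Arm $a$ has a Borel outcome space with a $\sigma$-finite measure $\mu_a$. The matrices $M^a(o)=(m^a_{ij}(o))$ are measurable and nonnegative, and $P^a=\int M^a\,d\mu_a$ is stochastic. The outcome includes everything that is observed. The expected payoff under $H_i$ is a real number $r^a_i$.

A column vector $\ell=(\ell_0,\ell_1)^{\mathsf T}$ is identified with the linear function $s\ell_0+\bar s\ell_1$. For a bounded Borel function $f$ on $S$, put

$$\hat f(\pi_0,\pi_1)=(\pi_0+\pi_1)\,f\Big(\frac{\pi_0}{\pi_0+\pi_1}\Big),\qquad \hat f(0,0)=0,$$

and define

$$E^af(s)=\int \hat f\big((s,\bar s)M^a(o)\big)\,\mu_a(do),\qquad T^af=r^a+\beta E^af,\qquad Uf=\max\{T^Xf,T^Yf\}.$$

Thus $E^af$ is the expectation of $f$ at the next posterior probability. The operator $E^a$ preserves continuity, and $E^a\ell=P^a\ell$ for linear $\ell$. The following facts come from Blackwell (1965, Theorems 3, 5 and 6).

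**THEOREM 1.** (a) *$U$ is a contraction of modulus $\beta$ in the supremum norm, and its fixed point $v$ is the optimal return.* (b) *A stationary design is optimal if and only if at every $s$ it plays an arm $a$ with $T^av(s)=v(s)$.*

A rule based on past plays and outcomes has a return which is linear in the prior probability, with coefficients bounded by $\max|r^a_i|/\bar\beta$. As the supremum of these returns, $v$ is convex and Lipschitz.

Let $u^a=(I-\beta P^a)^{-1}r^a$ be the return from always playing $a$, and put

$$L=u^X-u^Y,\qquad \Delta=T^Xv-T^Yv .$$

Replacing each $r^a$ by $\kappa r^a+(I-\beta P^a)\ell$, where $\kappa>0$ and $\ell$ is linear, replaces $v,L,\Delta$ by $\kappa v+\ell,\ \kappa L,\ \kappa\Delta$. Hence $\Delta$ depends on the payoffs only through $L$.

By Theorem 1, always playing $X$ is optimal if and only if $(I-\beta P^Y)L\ge0$, and always playing $Y$ is optimal if and only if $(I-\beta P^X)L\le0$. One of these holds if $L$ is constant. Otherwise, since interchanging the hypotheses preserves (C), we may suppose that

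$$L(s)=\kappa(s-c),\qquad \kappa>0,\quad c\in\mathbb R. \tag{2.1}$$

The two conditions then become $c\le c_-$ and $c\ge c_+$, respectively, where

$$c_-=-\beta P^Y_{10}/\bar\beta,\qquad c_+=1+\beta P^X_{01}/\bar\beta .$$

## 3. General form of optimal design

It remains to find the optimal design when $c_-<c<c_+$. For a fixed hypothesis this is the case in which each arm is strictly better under one of the hypotheses.

**THEOREM 2.** *Assume* (C). *There is a continuous, strictly increasing function $\Gamma$ from $S$ onto $[c_-,c_+]$, not depending on the payoffs, with the following property. If* (2.1) *holds with $c_-<c<c_+$, and $s^*=\Gamma^{-1}(c)$, then*

$$T^Xv<T^Yv\ \text{ on }[0,s^*),\qquad T^Xv>T^Yv\ \text{ on }(s^*,1].$$

*Thus $D(s^*)$ is optimal, and $s^*$ is the only solution of $T^Xv=T^Yv$.*

The proof fixes a threshold, constructs payoffs for which it is optimal, and then shows that all the required payoffs arise in this way. Starting from the threshold is familiar in index theory; see Niño-Mora (2020). Slopes of returns are represented by an auxiliary Markov chain, in the spirit of the duality of Siegmund (1976). The contraction of odds ratios behind Lemma 1(a) is classical (Birkhoff, 1957) and is also used by Li (2026). Ladder variables were used for a fixed hypothesis by Keener (1985). Here the ladder inequality of Lemma 2 takes the place of the interchange of two plays.

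The *odds form* of a function $f$ on $S$ is $F(z)=\hat f(z,1)$, where $z=s/\bar s\ge0$. Linear functions have affine odds forms, and convex Lipschitz functions have convex Lipschitz odds forms.

Call an outcome *regular* if the inequality in (C) is strict. Any other outcome has a matrix of rank at most one, and contributes a linear function to $E^af$. For a regular outcome $m_{00},m_{11}>0$, and the new odds are

$$\phi(z)=\frac{m_{00}z+m_{10}}{m_{01}z+m_{11}}<\frac{m_{00}}{m_{01}}\le\infty .$$

Therefore the odds form of $\beta E^af$ differs by an affine function from

$$B^aF(z)=\beta\int_{\rm reg}(m_{01}z+m_{11})\,F(\phi(z))\,d\mu_a .$$

The operator $B^a$ is positive, preserves affine functions, and maps $1+z$ to a function at most $\beta(1+z)$. By iteration, for Borel $J$ on $(0,\infty)$ and any constant $C$,

$$0\le J\le C(1+z)\ \text{ and }\ J\le\max\{B^XJ,B^YJ\}\quad\text{imply}\quad J=0. \tag{3.1}$$

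Let $\gamma_a=\beta\int_{\rm reg}m_{00}\,d\mu_a\le\beta$. Draw a regular outcome with density $\beta m_{00}/\gamma_a$ and an independent uniform variable $\xi$ on $(0,1)$. Define a random map and its transition operator by

$$\Phi_a(z)=\min\{\phi(z),\ \xi m_{00}/m_{01}\},\qquad K_ag(z)=\mathbb E\,g(\Phi_a(z)).$$

If $\gamma_a=0$, let $\Phi_a$ be the identity.

**LEMMA 1.** (a) *Each realization of $\Phi_a$ is a continuous non-decreasing map of $(0,\infty)$ into itself, and $\Phi_a(hz)\le h\Phi_a(z)$ for $h\ge1$.*

(b) *If $g$ is bounded and Borel and $F(z)=\int_0^zg$, then*

$$B^aF(z)-B^aF(0)=\gamma_a\int_0^zK_ag .$$

**PROOF.** By (C), $\phi$ is increasing. Also $\phi(z)/z=(m_{00}+m_{10}/z)/(m_{01}z+m_{11})$ is non-increasing. Taking the minimum of $\phi$ and a positive constant gives (a).

For (b), note that $(m_{01}z+m_{11})\phi'(z)=m_{00}-m_{01}\phi(z)$. Hence the locally Lipschitz function $(m_{01}z+m_{11})F(\phi(z))$ has, almost everywhere, the derivative

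$$m_{01}\int_0^{\phi(z)}g+\big(m_{00}-m_{01}\phi(z)\big)g(\phi(z))=m_{00}\,\mathbb E\,g\big(\min\{\phi(z),\xi m_{00}/m_{01}\}\big), \tag{3.2}$$

where the expectation is over $\xi$. Integrate over $z$ and over the regular outcomes. □

Let $Z_0,Z_1,\ldots$ be the Markov chain obtained by applying independent copies of $\Phi_X$. Write $\gamma=\gamma_X$, and let $\tau$ be the first $n$ with $Z_n<Z_0$. A term discounted to an infinite stopping time is taken to be zero.

**LEMMA 2.** *Let $\theta>0$, and let $p$ be a bounded non-increasing function on $(0,\infty)$ such that*

(i) *$p=\gamma K_Xp$ on $[\theta,\infty)$;*

(ii) *$\gamma_YK_Yp-p$ is non-increasing on $(0,\theta)$.*

*Put $W(y)=p(y)-\mathbb E_y[\gamma^\tau p(Z_\tau)]$. Then $p\ge0$, $W=0$ on $[\theta,\infty)$, and*

$$W(y)\ge\bar\beta^{\,2}p(y),\qquad 0<y<\theta. \tag{3.3}$$

*If* (ii) *holds on $(0,\theta]$, then $p(\theta)=0$.*

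**PROOF.** Letting $z\to\infty$ in (i) gives $\inf p\ge\gamma\inf p$, so $p\ge0$. If $Z_0=y\ge\theta$, then $\gamma^{n\wedge\tau}p(Z_{n\wedge\tau})$ is a bounded martingale by (i). Hence $W(y)=0$.

Now fix $Z_0=y\le\theta$. Put $b=\mathbb E_y\gamma^\tau\le\beta$, and $\eta=Z_\tau/y<1$ on $\{\tau<\infty\}$. Keeping this law of $(\tau,\eta)$, define for every $z>0$

$$Q(z)=\mathbb E_y\big[\gamma^\tau\{p(\eta z)-p(z)\}\big].$$

This function is bounded and nonnegative. We estimate it on each side of $\theta$.

Let $z\ge\theta$ and $h=z/y\ge1$. For $n<\tau$ we have $hZ_n\ge\theta$. By (i), Lemma 1(a) and the monotonicity of $p$,

$$p(hZ_n)=\gamma K_Xp(hZ_n)\ge\gamma\,\mathbb E_y[p(hZ_{n+1})\mid Z_0,\ldots,Z_n].$$

So $\gamma^{n\wedge\tau}p(hZ_{n\wedge\tau})$ is a bounded supermartingale, and $p(z)\ge\mathbb E_y[\gamma^\tau p(\eta z)]$. Therefore

$$Q(z)\le(1-b)p(z)\le(1-b)p(\theta),\qquad z\ge\theta. \tag{3.4}$$

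Let $z<\theta$. For each fixed $\eta\in(0,1)$, condition (ii) and the inequality $\Phi_Y(\eta z)\ge\eta\Phi_Y(z)$ give

$$p(\eta z)-p(z)\le\gamma_Y\{K_Yp(\eta z)-K_Yp(z)\}\le\gamma_Y\,\mathbb E\big[p(\eta\Phi_Y(z))-p(\Phi_Y(z))\big].$$

Multiply by $\gamma^\tau$ and average over $(\tau,\eta)$, independently of $\Phi_Y$. This yields

$$Q(z)\le\gamma_YK_YQ(z)\le\beta\sup Q,\qquad z<\theta. \tag{3.5}$$

Since $\beta<1$, (3.4) and (3.5) imply $\sup Q\le(1-b)p(\theta)$. If $y<\theta$, a second use of (3.5) gives $Q(y)\le\beta(1-b)p(y)$. Thus

$$W(y)=(1-b)p(y)-Q(y)\ge\bar\beta(1-b)p(y)\ge\bar\beta^{\,2}p(y).$$

If (ii) holds on $(0,\theta]$, then (3.5), and hence (3.3), also holds at $\theta$. Since $W(\theta)=0$, it follows that $p(\theta)=0$. □

The next lemma shows that a threshold design with a convex return, and with indifference at the threshold, is optimal.

**LEMMA 3.** *Let $0<t<1$, and let $f$ be convex, Lipschitz and not linear. If $f=T^Yf$ on $[0,t]$ and $f=T^Xf$ on $[t,1]$, then $f>T^Xf$ on $[0,t)$ and $f>T^Yf$ on $(t,1]$.*

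**PROOF.** Interchanging both the hypotheses and the arms exchanges the two assertions, so it suffices to prove the first.

Let $\theta=t/\bar t$, let $F$ be the odds form of $f$, and let $F'$ be its right derivative. The function $F-B^YF$ is affine on $[0,\theta]$, and $F-B^XF$ is affine on $[\theta,\infty)$. Both $F'$ and $K_aF'$ are right-continuous. By Lemma 1(b) there are constants $k_X,k_Y$ such that

$$F'=k_Y+\gamma_YK_YF'\ \text{ on }(0,\theta),\qquad F'=k_X+\gamma_XK_XF'\ \text{ on }[\theta,\infty). \tag{3.6}$$

Hence $p=k_X/(1-\gamma)-F'$ satisfies the conditions of Lemma 2. It is nonnegative and not constant, so $p(0+)>0$. For $y<\theta$, the first equation in (3.6) gives $p(0+)-p(y)\le\gamma_Y\,p(0+)$. Thus $p>0$ on $(0,\theta)$, and by (3.3) $W>0$ there.

Let $G$ be the odds form of $f-T^Xf$. It vanishes on $[\theta,\infty)$, and by Lemma 1(b) and (3.6),

$$G(x)-G(z)=\int_x^z(p-\gamma K_Xp),\qquad 0\le x\le z. \tag{3.7}$$

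Suppose that $G\le0$ somewhere in $[0,\theta)$. Then $G$ attains its minimum over $[0,\infty)$ at some $x\in[0,\theta)$. Let $\sigma$ be the first $n\ge0$ with $Z_n<x$, and put

$$R(y)=p(y)-\mathbb E_y[\gamma^\sigma p(Z_\sigma)],\qquad y>0.$$

This function is bounded, and it vanishes for $y<x$. For $y\ge x$ we have $1\le\tau\le\sigma$. The Markov property at times $\tau$ and $1$ then gives

$$R(y)=W(y)+\mathbb E_y[\gamma^\tau R(Z_\tau)],\qquad (R-\gamma K_XR)(y)=(p-\gamma K_Xp)(y). \tag{3.8}$$

Since $W\ge0$, the first identity implies $\inf R\ge\beta\min\{0,\inf R\}$. Thus $R\ge0$, and then $R\ge W>0$ on $(x,\theta)$.

Put $J(z)=\int_0^zR\ge0$. Note that $B^XJ(0)\ge0$, and that $R-\gamma K_XR\le0$ on $(0,x)$. By Lemma 1(b), (3.8) and (3.7),

$$J(z)-B^XJ(z)\le\int_0^z(R-\gamma K_XR)\le G(x)-G(\max\{x,z\})\le0 .$$

Now (3.1) gives $J=0$, although $R>0$ on $(x,\theta)$. This contradiction proves that $G>0$ on $[0,\theta)$. □

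**LEMMA 4.** *For each $t\in(0,1)$ there is a convex Lipschitz function $f_t$, not linear, such that $f_t-\beta E^Yf_t$ is linear on $[0,t]$ and $f_t-\beta E^Xf_t$ is linear on $[t,1]$. Every convex Lipschitz function with these two linearity properties equals $\kappa f_t+\ell$, where $\kappa\ge0$ and $\ell$ is linear.*

**PROOF.** Let $\theta=t/\bar t$. We first find a non-increasing solution of

$$p=1-\gamma_Y+\gamma_YK_Yp\ \text{ on }(0,\theta),\qquad p=\gamma_XK_Xp\ \text{ on }[\theta,\infty). \tag{3.9}$$

For non-increasing $p:(0,\infty)\to[0,1]$, let $p_Y$ and $p_X$ denote the two right sides of (3.9). Both are defined and non-increasing on all of $(0,\infty)$. Set

$$\Lambda p(z)=\begin{cases}\max\{p_Y(z),p_X(\theta)\}&\text{if } z<\theta,\\ p_X(z)&\text{if } z\ge\theta.\end{cases}$$

Then $\Lambda$ maps this class of functions into itself and is a contraction in the supremum norm. Its fixed point $p$ satisfies (i) of Lemma 2. It also satisfies (ii), because

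$$p_Y-p=\min\{0,\ p_Y-p_X(\theta)\}\quad\text{on }(0,\theta).$$

Suppose $p_Y(\theta)\le p_X(\theta)$. Then this identity holds at $\theta$ as well, so Lemma 2 gives $p(\theta)=0$. But $p(\theta)=p_X(\theta)\ge p_Y(\theta)\ge1-\gamma_Y>0$. Consequently $p_Y(\theta)>p_X(\theta)$. It follows that $p$ solves (3.9) and has a jump at $\theta$.

Put $F_t(z)=-\int_0^zp$. This function is convex and not affine. By Lemma 1(b),

$$F_t(z)-B^aF_t(z)=(z,1)e^a,$$

with $a=Y$ on $[0,\theta]$ and $a=X$ on $[\theta,\infty)$. Here $e^Y$ and $e^X$ are constant column vectors with first coordinates $-(1-\gamma_Y)$ and $0$.

To pass back to $S$ we bound the supporting lines of $F_t$. The line at $z>0$ has coefficient vector

$$\alpha(z)=\big(-p(z),\ F_t(z)+zp(z)\big)^{\mathsf T}.$$

With $a=Y$ for $z<\theta$ and $a=X$ for $z\ge\theta$,

$$\alpha(z)=e^a+\beta\int_{\rm reg}M^a\,\alpha(\phi(z))\,d\mu_a. \tag{3.10}$$

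Indeed, the first coordinate of (3.10) is (3.9), by the identity (3.2). Its product with $(z,1)$ is the equation defining $e^a$.

Let $C=\max|e^a_i|/\bar\beta$, and let $N(z)$ have coordinates $(|\alpha_i(z)|-C)^+$. By (3.10), $N(z)\le\beta\int_{\rm reg}M^aN(\phi(z))\,d\mu_a$ coordinatewise. Hence $J(z)=(z,1)N(z)$ satisfies $J\le\max\{B^XJ,B^YJ\}$. Also $0\le J\le2z$, since $|\alpha_0(z)|\le1$ and $|\alpha_1(z)|\le z$. By (3.1), $J=0$, so $\alpha$ is bounded.

Therefore $f_t(s)=\sup_{z>0}(s,\bar s)\alpha(z)$ is convex and Lipschitz, with odds form $F_t$. It has the two linearity properties, the endpoint $s=1$ being included by continuity.

Finally, let $f$ be any convex Lipschitz function with these properties. Its odds form satisfies (3.6) for some $k_X,k_Y$. By contraction, (3.6) has only one bounded solution. By (3.9) that solution is $A-\kappa p$, where

$$A=k_X/(1-\gamma_X),\qquad A-\kappa=k_Y/(1-\gamma_Y).$$

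Thus $f-\kappa f_t$ is linear, and convexity forces $\kappa\ge0$. □

**PROOF OF THEOREM 2.** Fix $t\in(0,1)$. Let $r_t^Y$ be the linear function which agrees with $f_t-\beta E^Yf_t$ on $[0,t]$, and $r_t^X$ the one which agrees with $f_t-\beta E^Xf_t$ on $[t,1]$. Take these as payoffs. By Lemma 3 and Theorem 1, $v=f_t$ and $\Delta(s)$ has the sign of $s-t$. The corresponding function $L$ is

$$L_t=(I-\beta P^X)^{-1}r_t^X-(I-\beta P^Y)^{-1}r_t^Y. \tag{3.11}$$

This function is strictly increasing. To see this, note that $d=v-u^Y$ is convex, nonnegative and not identically zero, and that $d(0)=\beta E^Yd(0)\le\beta\max d$. Its maximum is therefore at $1$, and $d(1)>d(0)$. In the same way $(v-u^X)(0)>(v-u^X)(1)$. Together these give $L_t(1)>L_t(0)$.

Define $\Gamma(t)$ to be the zero of $L_t$ on the real line. Write $\Delta_c$ for the function $\Delta$ belonging to $L(s)=s-c$. We have shown that

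$$\Delta_{\Gamma(t)}(s)\ \text{ has the sign of }\ s-t. \tag{3.12}$$

In particular $\Gamma$ is one-to-one on $(0,1)$, and $c_-<\Gamma(t)<c_+$.

Conversely, suppose that $\Delta_c\le0$ on $[0,t]$ and $\Delta_c\ge0$ on $[t,1]$, where $0<t<1$. By Lemma 4, the optimal return of this problem is $\kappa f_t+\ell$. Its payoffs are then $\kappa r^a_t+(I-\beta P^a)\ell$, since linear functions which agree on an interval are equal. So $s-c=\kappa L_t(s)$, and $c=\Gamma(t)$.

By the contraction property, $v$ depends continuously on the payoffs in the supremum norm. Hence $\Delta_c(s)$ is jointly continuous. Suppose $t_n\to t\in S$ and $\Gamma(t_n)\to c\in[c_-,c_+]$. By (3.12), $\Delta_c\le0$ on $[0,t]$ and $\Delta_c\ge0$ on $[t,1]$. If $0<t<1$, then $c=\Gamma(t)$ by the preceding paragraph. If $t=0$, always playing $X$ is optimal, so $c=c_-$. Likewise $c=c_+$ if $t=1$.

Thus $\Gamma$ extends to a continuous one-to-one function on $S$ with $\Gamma(0)=c_-$ and $\Gamma(1)=c_+$. It is therefore strictly increasing and onto $[c_-,c_+]$. The theorem follows from (3.12) and Theorem 1(b). □

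The calculation of $\Gamma(t)$ requires no optimization. One solves the linear equation (3.9), integrates to obtain $f_t$, and finds the zero of (3.11).

## 4. Applications

The first consequence is the analogue of Feldman's theorem for changing hypotheses. It contains Theorem 3 of Kakigi (1983).

**THEOREM 3.** *Assume* (C), *and suppose that the model is unchanged when the hypotheses and the arms are both interchanged. If $L(1)>L(0)$, then $D(\frac12)$ is optimal.*

**PROOF.** Symmetry gives $L(\bar s)=-L(s)$ and $\Delta(\bar s)=-\Delta(s)$. So $c=\frac12\in(c_-,c_+)$ and $\Delta(\frac12)=0$. By Theorem 2, $s^*=\frac12$. □

Call a stationary design *monotone* if each arm is played on an interval, possibly empty. Say that $\Delta$ *crosses at most once* if, for some $t\in S$, it is nonnegative on one side of $t$ and nonpositive on the other. In that case some monotone design plays a maximizing arm at every $s$. By compactness of $S$, the property is preserved under pointwise limits.

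Next allow $P^a$ to be substochastic. The missing mass is the probability that play ends.

**THEOREM 4.** *Assume* (C), *with $P^X$ and $P^Y$ substochastic. A monotone design is optimal in each of the following cases:*

(a) *$\beta<1$;*

(b) *$\beta=1$, all $r_i^a\le0$, and some design has finite return under both initial hypotheses.*

**PROOF.** (a) Let $v$ be the optimal return, and let $d_i^a$ be the mass missing from row $i$ of $P^a$. Give arm $a$ two new outcomes, with matrices $\operatorname{diag}(d^a_0,0)$ and $\operatorname{diag}(0,d^a_1)$. Subtract $\beta d_0^av(1)$ from $r_0^a$ and $\beta d_1^av(0)$ from $r_1^a$. The new model is stochastic and satisfies (C), and each $T^av$ is unchanged. It therefore has the same $v$ and $\Delta$. By Section 2 and Theorem 2, $\Delta$ crosses at most once.

(b) As $\beta\uparrow1$, the optimal returns $v_\beta$ decrease to a bounded function $v_1\le0$ which dominates every undiscounted return. By bounded convergence, $v_1=\max_a(r^a+E^av_1)$, and the difference of the two terms crosses at most once. Choose a monotone design attaining the maximum. Iterating the equation and using $v_1\le0$ shows that its $n$-day return is at least $v_1$ for every $n$. Hence it is optimal. □

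Part (a) covers plays of random duration. Suppose a choice commits the gambler to a block of $n\ge1$ days, where $n$ may depend on the outcomes within the block. The matrix of the block is $\beta^{n-1}M(o_1)\cdots M(o_n)$, which satisfies (C) when its factors do.

Part (b) covers two-site search. Overlook probabilities $\delta_0,\delta_1<1$ and a motion matrix $P$ give the matrices $\operatorname{diag}(\delta_0,1)P$ and $\operatorname{diag}(1,\delta_1)P$. When $\det P\ge0$, this gives another proof that one threshold suffices, a result completed by Li (2026). The theorem further allows a failed search to yield noisy clues, and allows the motion to depend on the site searched and on the clue.

**THEOREM 5.** *Assume* (C), *with $P^a$ stochastic and $P^a_{00},P^a_{11}<1$ for both arms. Then a monotone design maximizes the long-run average expected payoff.*

**PROOF.** Let $\rho=\max|r^a_i|$, $g_\beta=\bar\beta v_\beta(0)$ and $w_\beta=v_\beta-v_\beta(0)$. Then $|g_\beta|\le\rho$ and

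$$w_\beta=\max_a\{r^a-g_\beta+\beta E^aw_\beta\}.$$

Let $A$ be the Lipschitz constant of the odds form of $w_\beta$. Since $w_\beta(0)=0$, we have $|\hat w_\beta(\pi_0,\pi_1)|\le A\pi_0$. For each outcome, $z\mapsto\hat w_\beta((z,1)M)$ has Lipschitz constant at most $m_{00}A$. This follows from (3.2) for a regular outcome. For any other outcome the function is affine with slope $\hat w_\beta(m_{00},m_{01})$. Hence

$$A\le2\rho+A\max_aP^a_{00}.$$

So the functions $w_\beta$ are uniformly Lipschitz on $[0,\frac12]$. Interchanging the hypotheses gives the same conclusion on $[\frac12,1]$. Along a sequence $\beta\uparrow1$ we thus have $g_\beta\to g$ and $w_\beta\to w$ uniformly, where

$$g+w=\max_a(r^a+E^aw).$$

The difference of the two terms crosses at most once, so a monotone design attains the maximum. Summing the equation over $n$ days shows that this design earns at least $ng-2\sup|w|$, while no design earns more than $ng+2\sup|w|$. □

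The last result gives two limits on extensions of Theorem 2.

**THEOREM 6.** (a) *There is a discounted bandit with two Bernoulli arms and with $\det P^X,\det P^Y>0$ for which no monotone design is optimal.*

(b) *There is a discounted bandit with three Bernoulli arms and a fixed hypothesis for which no monotone design is optimal.*

**PROOF.** For $\lambda>1$, let $Y$ leave the hypothesis unchanged and have success probabilities

$$y_0=\frac{1+\lambda}{1+\lambda+\lambda^2},\qquad y_1=\lambda y_0$$

under $H_0$ and $H_1$. Put $s_n=\lambda^n/(1+\lambda^n)$ and $q_n=s_ny_0+\bar s_ny_1$. A play of $Y$ moves $s_n$ to $s_{n-1}$ with probability $q_n$, and to $s_{n+2}$ otherwise. Fix $\lambda$ so close to $1$ that $y_0>\frac12$ and

$$s_1<\frac{\bar q_1}{q_{-2}}\Big(\frac{s_{-1}}{q_{-1}}+s_{-2}\Big). \tag{4.1}$$

This is possible because the two sides tend to $\frac12$ and $\frac58$ as $\lambda\downarrow1$.

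(a) Put $d=y_1-y_0$. Let $X$ succeed with probability $x=y_1-\epsilon$ under both hypotheses, where $0\le\epsilon\le d$. A success of $X$ leaves the true hypothesis unchanged, and a failure reverses it. Then $\det P^X=2x-1>0$ and $\det P^Y=1$.

Subtract $x$ from all payoffs, so that $r^X=0$, $r^Y(s)=\epsilon-ds$ and $v\ge0$. The inequality $v\ge T^Xv$ becomes

$$v(s)\ge b\,v(\bar s),\qquad b=\frac{\beta\bar x}{1-\beta x}\in(0,1), \tag{4.2}$$

with equality exactly when $X$ is optimal at $s$.

The function $v$ is continuous in $\epsilon$ and vanishes when $\epsilon=0$. Let $\epsilon^*$ be the largest $\epsilon$ with $v(s_{-1})=0$. Then $\epsilon^*\to0$ as $\beta\uparrow1$. Indeed, given $\delta>0$, play $Y$ a large fixed number of times to test the hypotheses, and then play $Y$ forever if $H_1$ is accepted and $X$ forever otherwise. For $\beta$ near $1$, this has positive return at $s_{-1}$ for all $\epsilon\ge\delta$.

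Suppose that a monotone design is optimal for every $\beta$ and $\epsilon$. Take $\beta$ near $1$ and $\epsilon^*<\epsilon<d$. Only $Y$ is optimal at $s=0$. Since $v(s_{-1})>0$, (4.2) shows that $X$ cannot be optimal at both $s_{-1}$ and $s_1$. Monotonicity then makes $Y$ optimal at $s_{-1}$ and $s_{-2}$. By continuity this remains true at $\epsilon=\epsilon^*$.

At $\epsilon^*$, (4.2) and convexity give $v(s_{-1})=v(s_0)=v(s_1)=0$. With $k_n=ds_n-\epsilon^*$, it follows that

$$0=-k_{-1}+\beta q_{-1}v(s_{-2}),\qquad v(s_{-2})=-k_{-2}+\beta q_{-2}v(s_{-3}).$$

Moreover $0\ge T^Yv(s_1)\ge-k_1+\beta\bar q_1b\,v(s_{-3})$. Combining these relations gives

$$k_1\ge\frac{b\,\bar q_1}{q_{-2}}\Big(\frac{k_{-1}}{\beta q_{-1}}+k_{-2}\Big).$$

As $\beta\uparrow1$ we have $b\to1$ and $k_n\to ds_n$. This contradicts (4.1).

(b) Let $X$ leave the hypothesis unchanged, and add an arm $Y'$ with success probabilities $y_1$ under $H_0$ and $y_0$ under $H_1$. Now $v(s)=v(\bar s)$, and $X$ is optimal only where $v=0$. Define $\epsilon^*$ as before.

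For $\epsilon^*<\epsilon<d$, a monotone optimal design plays $Y$ at $0$, $Y'$ at $1$, and one of these two arms at $s_{-1}$. If it plays $Y$ there, then $Y$ is optimal on $[0,s_{-1}]$. If it plays $Y'$ there, then $Y'$ is optimal on $[s_{-1},1]$, and by symmetry $Y$ is optimal on $[0,s_1]$. In either case $Y$ is optimal at $s_{-1}$ and $s_{-2}$. The calculation in (a), with $b=1$, again contradicts (4.1). □
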